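# ClimbingSketch: The Price of Duplicates in Finding Persistent Items and Super-Spreaders

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sketches for frequent items are applied to persistent items and Super-Spreaders by first removing duplicates with a Bloom filter, whose memory is linear in the number of distinct inputs. We determine what duplicates really cost in insertion-only streams. Let $m_{j,1}\ge m_{j,2}\ge\cdots$ be the multiplicities of the destinations of source $j$, and let

$$\Phi(\Delta)=\sum_j\min\Big\{1,\ \sum_\ell\min\Big(\frac1\Delta,\frac{\ell\,m_{j,\ell}}{\Delta^2}\Big)\Big\}.$$

Suppose that all sources but one stay within this profile. For every profile, separating sources with at least $\Delta$ destinations from those with at most $\Delta/2$ takes $1+\Phi(\Delta)$ bits, up to polylogarithmic factors. The upper bound is a one-pass sketch, ClimbingSketch, which is given only a memory budget. The lower bound holds for algorithms that know the profile, and loses only a factor $p$ with $p$ passes.

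Consequently the two tasks have very different costs. For persistence, the $\ell_2$ tail error of Count Sketch is attainable with $\tilde O(k)$ bits, however often items repeat. For spreads, with up to $m$ copies of each pair and a small constant relative error allowed, it takes $\tilde\Theta(km)$ bits once there are $km^2$ sources, even in random order. We also give an exactly unbiased version, which needs the target error in advance and meets the memory bound in expectation.

## 1 INTRODUCTION

### 1.1 Background and Motivation

Li et al. [1] designed WavingSketch to be accurate, unbiased and generic. They consider four top-$k$ tasks: frequent items, heavy changes, persistent items and Super-Spreaders. Their argument for genericness is that each of the last three tasks can be rewritten as the first.

For two of the tasks, the rewriting requires removing duplicates. The *persistence* of an item is the number of distinct time windows in which it occurs. The *spread* of a source is the number of distinct destinations it contacts. For both, WavingSketch is preceded by a Bloom filter. This filter needs memory linear in the number of distinct inputs it handles, which can be far more than the sketch itself.

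The usual alternative is to sample distinct pairs. Its error is governed by the $\ell_1$ norm of the counts. In contrast, the frequency error of Count Sketch [2] and WavingSketch is governed by the $\ell_2$ norm. To find one item of count $\sqrt n$ among $n$ items of count one, sampling needs about $\sqrt n$ memory, while Count Sketch needs polylogarithmic memory.

This leaves a basic question about generic sketches. How much $\ell_2$ accuracy survives when the memory spent on duplicates is counted?

### 1.2 Our Proposed Approach

**Key idea.** Each distinct pair is hashed to a geometric rank. A bucket has one cell per rank. A sampled source sits in the cell of the highest rank it has shown since it was admitted, and it evicts the occupant of any cell it enters. Repeating a pair gives no further progress. A source that keeps contacting new destinations soon leaves the low cells, where evictions are frequent, and reaches cells that few competitors enter.

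The lower bound rests on a complementary observation. A small memory cannot react to most of the repeated arrivals. It also cannot tell a first arrival from a repeat. Hence it cannot react to most first arrivals.

**Main Theoretical Results.** Both arguments lead to $\Phi(\Delta)$. Table 1 shows the special case of $n$ background sources, each with $d\le\Delta/2$ destinations that occur $m$ times each.

**Table 1: Memory for error of order $\Delta$, up to polylogarithmic factors and terms.**

| Method | Memory |
|---|---|
| Bloom filter followed by a sketch [1] | $nd$ |
| Sampling distinct pairs [10, 12] | $nd/\Delta$ |
| Count Sketch on raw counts, a proxy for spread [2] | $nd^2m^2/\Delta^2$ |
| This paper, upper and lower bound | $(nd/\Delta)\min(1,dm/\Delta)$ |

For $d=1$, $m=n^{1/4}$ and $\Delta=\sqrt n$, the earlier methods need at least $\sqrt n$, and the true complexity is $\tilde\Theta(n^{1/4})$.

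### 1.3 Contributions

- We determine the memory for Super-Spreader detection for every multiplicity profile, up to polylogarithmic factors (Theorem 4.2).
- We obtain the $\ell_2$ tail guarantee for persistent items with $\tilde O(k)$ bits in total (Corollary 4.1).
- We show that for spreads the cost of this guarantee is linear in the number of copies of a pair, given enough sources, even in random order (Corollary 4.3).
- Given the target error in advance, we make the estimates exactly unbiased at a polylogarithmic cost in expected memory (Theorems 5.1 and 5.5).

## 2 RELATED WORK

### 2.1 Finding Frequent Items and Heavy Changes

Count Sketch [2] gives $\ell_2$ tail error for both tasks. Sample-and-hold [3] counts an item from the moment it is sampled. Pick-and-drop sampling [4] discards candidates whose counts grow too slowly, and related counter methods find $\ell_p$ heavy hitters [5]. ClimbingSketch follows this principle, but measures progress by Flajolet–Martin ranks [6] and has no clock that duplicates could advance.

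### 2.2 Finding Persistent Items

Small-Space [7] samples item–window pairs. PIE [8] stores coded identifiers for every window. The On-Off sketch [9] increments each counter at most once per window. Their bounds scale with the total persistence. We know of no earlier $\ell_2$ guarantee that avoids the cost of removing duplicates.

### 2.3 Finding Super-Spreaders

Venkataraman et al. [10] sample distinct pairs. Cormode and Muthukrishnan [11] nest distinct counters inside sketches. Afek et al. [12] combine hashed sample-and-hold with distinct counters, and we use their admission rule. These methods give $\ell_1$-type guarantees for large spreads, whatever the multiplicities. Jayram and Woodruff [13] prove polynomial worst-case lower bounds for norms of the spread vector when deletions are allowed. None of these bounds describes the dependence on repetition.

### 2.4 Proof Techniques

Our lower bound builds on the information method for set disjointness [14, 15], which already covers the case without repeats. Approximate chain rules for Hellinger distance appear in [15, 16]. We prove the form that we need. Bounding how much a small memory knows about a hidden distribution is also the approach of [17]. The passage to random order uses the interval technique of Lovett and Zhang [18]. The new step is the transfer of insensitivity from repeated arrivals to fresh ones (Lemma 5.7). Our removal of bias is a randomized telescoping sum, as in Rhee and Glynn [19].

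## 3 THE CLIMBINGSKETCH ALGORITHM

### 3.1 Data Structure

**Data Stream:** A stream consists of at most $N$ arrivals of pairs (source, destination) from $[N]^2$. It is fixed independently of the sketch's randomness. The notation $\tilde O$ hides powers of $\log N$. "With high probability" means with probability $1-N^{-c}$, for any desired constant $c$.

The stream is cut into consecutive *windows*, such that no source has two different destinations in one window. The *multiplicity* of a pair is the number of windows that contain it. For Super-Spreaders each arrival is its own window, so this is the ordinary multiplicity. The sketch does not need to know the windows.

**Table 2: Symbols.**

| Notation | Meaning |
|---|---|
| $d_j$ | number of distinct destinations of source $j$ |
| $d_{-k}$ | the vector $(d_j)$ without its $k$ largest entries |
| $m_{j,\ell}$ | $\ell$-th largest multiplicity among the pairs of $j$; zero for $\ell>d_j$ |
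| $\varphi_j(\Delta)$ | $\min\{1,\sum_\ell\min(1/\Delta,\ \ell m_{j,\ell}/\Delta^2)\}$ |
| $\Phi(\Delta)$ | $\sum_j\varphi_j(\Delta)$ |
| $B\ge1$ | memory budget |

For $c\ge1$ we have

$$\varphi_j(\Delta/c)\le c^2\varphi_j(\Delta),\qquad \tfrac12\min\Big(1,\frac{d_j^2}{\Delta^2}\Big)\le\varphi_j(\Delta)\le\min\Big(1,\frac{m_{j,1}d_j^2}{\Delta^2}\Big).\tag{1}$$

The lower bound follows by comparing the sum with $\int_0^{d_j}\min(1/\Delta,x/\Delta^2)\,dx$. The other two inequalities are immediate.

**Data Structure:** A *table* of height $L$ has $w$ buckets, each with cells $0,\dots,L$. It uses the following mutually independent hash functions.

- A pairwise independent function $h$ maps sources to buckets.
- A second pairwise independent function gives each source an $O(\log N)$-bit seed.

The seed selects two independent functions on the pairs of that source. One is pairwise independent and *marks* each pair with probability $q=2^{-L}$. The other is 4-wise independent and gives each pair a *rank* in $\{0,\dots,L\}$, with $\Pr[\mathrm{rank}\ge a]=2^{-a}$.

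An occupied cell stores a source, its admission time and a distinct counter. The *recorded set* of a source is the set of destinations it has shown since its current admission. It is empty if the source is not held.

For $0<\varepsilon\le1/2$, the counter estimates the size of the recorded set within a factor $1\pm\varepsilon$. Such counters take $O(\varepsilon^{-2}\log^2N)$ bits and succeed with high probability [20]. Their randomness is independent of everything else, so by a union bound all of them are accurate at all times with high probability.

A table is *tuned to* $(\delta,B)$, where $\delta\ge1$, if $2^L$ is the largest power of two not exceeding $\max(1,\delta/4)$ and $w=\lceil10^4(L+1)B\rceil$.

### 3.2 Operations of ClimbingSketch

**Initialization:** For each height $0\le L\le\log_2N$, create $\Theta(\log N)$ independent empty tables with $w=\lceil10^4(L+1)B\rceil$.

**Insertion:** When a pair $e=(j,y)$ arrives, each table examines bucket $h(j)$.

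- *Case 1:* $j$ is in some cell $a$. Add $y$ to its counter. If $\mathrm{rank}(e)>a$, move $j$ and its data to cell $\mathrm{rank}(e)$, evicting any occupant.
- *Case 2:* $j$ is absent and $e$ is marked. Admit $j$ to cell $\mathrm{rank}(e)$, evicting any occupant, and start a counter containing $y$.
- *Case 3:* $j$ is absent and $e$ is unmarked. Do nothing.

**Example:** Source 1 has a single pair, marked and of rank 0. However often that pair arrives, it disturbs only cell 0. Source 2 is admitted to cell 0 and immediately shows a pair of rank 3. From then on, source 1 cannot evict it.

**Estimation:** $\hat d_i$ is the largest counter value of $i$ in any table, or zero if no table holds $i$.

**Unbiased Estimation:** This version is also given a target error $\Delta\in[1,N]$. Fix a large constant $C$. Let $\Gamma=2^\lambda$ be the largest power of two not exceeding $\max(1,\Delta/(C\log N))$.

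Let $J_0$ be the set of all sources. For $1\le b\le\lambda$, form $J_b$ by keeping each member of $J_{b-1}$ with probability $1/4$, using a new $\Theta(\log N)$-wise independent hash function.

- Level $b<\lambda$ feeds the sources in $J_b$ to $\Theta(\log N)$ independent tables tuned to $(\Gamma/2^b,B')$. Here $B'$ is a sufficiently large constant times $B\log^2N$.
- Level $\lambda$ is a dictionary that holds every source of $J_\lambda$ from its first arrival.

For a queried source $i$, let $R_b$ be its recorded set with the earliest admission time at level $b$, or the empty set if there is none. Each $R_b$ comes from a suffix of the stream, so any two are nested. If the counters are exact, report

$$D_i=|R_0|+\sum_{b=1}^{\lambda}4^b\,\mathbf 1[i\in J_b]\,\big(|R_b|-|R_{b-1}|\big).\tag{2}$$

Otherwise the cells also keep samples. Let $\beta=(C\log N/\varepsilon)^2$. Let $\psi$ be a new $\Theta(\log N)$-wise independent hash from pairs to $\lceil\log_2N\rceil$-bit numbers in $[0,1)$. A source held at level $b$ has *rate*

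$$\rho=\min\{1,\ \beta2^b/\max(\Gamma,\tilde d)\},$$

rounded up to a power of two. Here $\tilde d$ is the largest value its counter has shown, capped at $N$. The source stores its recorded pairs with $\psi<\rho$. This is possible because the rate never increases.

Write $\langle R\rangle_\rho=|\{y\in R:\psi(i,y)<\rho\}|/\rho$. Let $\rho_b$ be the final rate of $R_b$, taken to be 1 for an empty set, and let $\rho_b'=\min(\rho_b,\rho_{b-1})$. Report

$$\hat D_i=\langle R_0\rangle_{\rho_0}+\sum_{b=1}^{\lambda}4^b\,\mathbf 1[i\in J_b]\,\big(\langle R_b\rangle_{\rho_b'}-\langle R_{b-1}\rangle_{\rho_b'}\big).\tag{3}$$

**Top-k Query:** Scan the cells and return the $k$ sources with the largest $\hat d_i$. If their values are read from an independent unbiased sketch, they remain unbiased conditionally on being selected. This separation of selection and estimation follows [22].

## 4 APPLICATIONS

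Frequency is persistence with one arrival per window, and a change is a difference of two frequencies. Count Sketch already serves those two tasks, so we turn to the tasks that involve duplicates. The results below are deduced from Section 5.

### 4.1 Finding Persistent Items

**Problem Statement:** Items arrive in consecutive time windows and may repeat arbitrarily. Estimate the number $d_i$ of windows that contain item $i$.

**Data Structure and Insertion:** Use the item as the source and the window index as the destination. A count together with the last window seen is an exact distinct counter, so we can take $\varepsilon=0$.

**Corollary 4.1.** *With $\tilde O(k)$ bits and one pass, with high probability every item satisfies*

$$d_i-\|d_{-k}\|_2/\sqrt k\ \le\ \hat d_i\ \le\ d_i.$$

*If $\Delta\in[1,N]$ with $\Delta\ge\|d_{-k}\|_2/\sqrt k$ is given in advance, there are unbiased estimates of variance at most $\Delta^2$ with expected peak memory $\tilde O(k)$.*

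*Proof.* Each pair lies in exactly one window, so all multiplicities are one. By (1), $\Phi(\Delta)\le k+\|d_{-k}\|_2^2/\Delta^2\le2k$. Apply Theorem 5.4 with $\Delta=\max(1,\|d_{-k}\|_2/\sqrt k)$, and Theorem 5.5 with the given $\Delta$. ∎

### 4.2 Finding Super-Spreaders

**Problem Statement:** Fix an integer $\Delta\ge4$ and a *profile* $(m_{j,\ell})$ of nonnegative integers, nonincreasing in $\ell$, with $2\Delta+\sum m_{j,\ell}\le N$. Source $j$ *fits* the profile if its $\ell$-th largest multiplicity is at most $m_{j,\ell}$ for every $\ell$. We are promised that all sources but at most one fit. The task is to report, with probability at least $2/3$, every source of spread at least $\Delta$ and none of spread at most $\Delta/2$.

**Theorem 4.2.** *For every profile, with $\Phi$ computed from that profile, the problem can be solved in one pass with $\tilde O(1+\Phi(\Delta))$ bits. Every $p$-pass algorithm needs $\Omega(\Phi(\Delta)/(p\log\Delta))$ bits, even if it is designed for that profile.*

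*Proof.* By (1), the stream's own value of $\Phi$ at $\Delta/4$ is at most $B=16\Phi(\Delta)+1$. Apply Theorem 5.4 with $\varepsilon=1/10$ and report the sources with $\hat d_i\ge0.6\Delta$. Large sources have estimates at least $0.675\Delta$, and small ones at most $0.55\Delta$. The lower bound is Theorem 5.8. ∎

**Corollary 4.3.** *Suppose that no pair occurs more than $m$ times. Error at most $d_i/4+\|d_{-k}\|_2/\sqrt k$ for all sources is attainable with high probability in one pass and $\tilde O(km)$ bits.*

*Conversely, let $N\ge5km^3$. On streams with up to $km^2$ sources, attaining this error for each source with probability $2/3$ in $p$ passes requires $\Omega(km/p)$ bits. In uniformly random order it requires $\Omega(km/(p\log 2m))$ bits.*

*Proof.* For $\Delta=\max(1,\|d_{-k}\|_2/\sqrt k)$, inequality (1) gives $\Phi(\Delta)\le k+km$. Theorem 5.4 gives the upper bound.

For the lower bound, use Theorem 5.9 with $n=km^2$ and $\Delta=4m$. In its streams $\|d_{-k}\|_2/\sqrt k\le m$. An absent source must receive an estimate at most $m$, and the large source an estimate at least $2m$. ∎

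## 5 MATHEMATICAL ANALYSIS

Section 5.1 proves unbiasedness, Section 5.2 bounds the error and variance, and Section 5.3 proves the lower bounds.

### 5.1 Proof of Unbiasedness

**Theorem 5.1.** *For every stream and every source $i$, $\mathbb E\hat D_i=\mathbb ED_i=d_i$.*

*Proof.* The recorded sets and the rates do not depend on $\psi$. Averaging (3) over $\psi$ therefore gives (2).

Level $b-1$ does not depend on the hash function that selects $J_b$ from $J_{b-1}$. Hence

$$\mathbb E\big[4^b\mathbf 1[i\in J_b]\,|R_{b-1}|\big]=\mathbb E\big[4^{b-1}\mathbf 1[i\in J_{b-1}]\,|R_{b-1}|\big].$$

The expectation of (2) telescopes to $\mathbb E[4^\lambda\mathbf 1[i\in J_\lambda]\,|R_\lambda|]$. This equals $d_i$, because the dictionary misses no destination. ∎

### 5.2 Variance and Error Bound

**Lemma 5.2.** *In a table of height $L$, a given source $i$ is ever evicted with probability at most $36(L+1)\Phi(2^L)/w$.*

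*Proof.* Fix $j\ne i$. We bound the probability that $j$ causes the first eviction of $i$. This requires $h(j)=h(i)$, which has probability $1/w$. If it happens in cell $a$ during window $\omega$, it also requires the two events below. One depends only on the seed of $i$ and the other only on the seed of $j$, so all three requirements are independent.

*Exposure of $i$.* List the distinct pairs of $i$ as $e_1,e_2,\dots$ in order of first arrival. Suppose that $x$ of them first arrive before $\omega$. At most one more first arrives during $\omega$. Call $i$ *exposed at* $(a,\omega)$ if some $e_X$ with $X\le x+1$ is marked and all of $e_X,\dots,e_x$ have rank at most $a$. Exposure is necessary, because until its first eviction $i$ is held from the arrival of its first marked pair.

Let $a<L$. Among $r$ given pairs, the number with rank above $a$ has mean $\mu=r2^{-a-1}$. Its fourth central moment is at most $\mu+3\mu^2$. So it is zero with probability at most $\min(1,4/\mu^2)$. Summing over $X$ gives

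$$\Pr[i\text{ exposed at }(a,\omega)]\le q\Big(1+\int_0^\infty\min\big(1,(2^{a+2}/r)^2\big)\,dr\Big)\le9q2^a.\tag{4}$$

The final bound also holds for $a=L$, since $q2^L=1$.

*Attacks by $j$.* Call an arrival of $j$ an *$a$-attack* if it has rank $a$ and has a *witness*. A witness is a marked arrival of $j$, no later than the attack, such that all arrivals of $j$ from the witness up to but excluding the attack have rank below $a$. Whenever $j$ enters cell $a$, the arrival is an $a$-attack, witnessed by its admission.

Let $A_a$ be the number of windows containing an $a$-attack. Write $m_\ell=m_{j,\ell}$ and index the pairs of $j$ by $\ell$. Clearly

$$A_a\le\sum_{\ell':\ \mathrm{rank}(\ell')=a}m_{\ell'}.$$

Choose one attack in each of these windows. The witness of each chosen attack comes after the previous chosen attack, so a window contains at most two of these witnesses. Thus $A_a\le2\sum_{\ell\text{ marked}}m_\ell$. Since the minimum is subadditive in each nonnegative argument,

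$$A_a\le2\sum_{\ell\text{ marked}}\ \sum_{\ell':\ \mathrm{rank}(\ell')=a}\min(m_\ell,m_{\ell'}).\tag{5}$$

*Combining the bounds.* Let $\ell^*$ be the largest $\ell$ with $q\ell m_\ell\ge1$, or zero if there is none. Let $F$ be the event that one of the first $\ell^*$ pairs is marked. For $\ell\le\ell^*$ we have $q^2\ell m_\ell\ge q\ell/\ell^*$, so

$$\Pr[F]\le q\ell^*\le2\sum_{\ell\le\ell^*}\min(q,q^2\ell m_\ell).$$

Outside $F$, only indices $\ell>\ell^*$ occur in the outer sum of (5). Therefore

$$\mathbb E[A_a\mathbf 1_{F^c}]\le2q2^{-a}\sum_{\ell>\ell^*}\sum_{\ell'}m_{\max(\ell,\ell')}\le4q2^{-a}\sum_{\ell>\ell^*}\ell m_\ell.$$

By (4) and independence, the probability that some $(a,\omega)$ has both an exposure and an attack is at most

$$\Pr[F]+36(L+1)\sum_{\ell>\ell^*}q^2\ell m_\ell\ \le\ 36(L+1)\sum_\ell\min(q,q^2\ell m_\ell).$$

It is also at most one, and hence at most $36(L+1)\varphi_j(2^L)$. Multiply by $1/w$ and sum over $j$. ∎

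**Lemma 5.3.** *Let $\Phi(\delta)\le B$. In a table tuned to $(\delta,B)$, the final recorded set of a given source misses fewer than $\delta$ of its destinations with probability at least $1/2$.*

*Proof.* We may assume $d_i\ge\delta$. Since $\delta/8\le2^L\le\delta$, inequality (1) gives $\Phi(2^L)\le64B$. By Lemma 5.2, $i$ is evicted with probability at most $1/4$.

If $L=0$, every pair is marked. Otherwise $q\ge4/\delta$, and by Chebyshev's inequality the first $\lceil\delta\rceil$ distinct pairs of $i$ are all unmarked with probability at most $1/4$. If neither failure occurs, at most $\lceil\delta\rceil-1$ destinations are missed. ∎

**Theorem 5.4.** *ClimbingSketch uses $\tilde O(B/\varepsilon^2)$ bits. For any $\Delta\ge1$ with $\Phi(\Delta)\le B$, with high probability all sources satisfy*

$$(1-\varepsilon)(d_i-\lceil\Delta\rceil+1)\le\hat d_i\le(1+\varepsilon)d_i.$$

*With exact counters of $O(\log N)$ bits, this holds with $\varepsilon=0$ and $\tilde O(B)$ bits.*

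*Proof.* We may assume $\Delta\le N$, since otherwise the left side is nonpositive. Then $\Theta(\log N)$ independent tables are tuned to $(\Delta,B)$. By Lemma 5.3 and a union bound, every source misses fewer than $\Delta$ destinations in at least one of them. No recorded set of $i$ has more than $d_i$ elements. The accuracy of the counters gives both inequalities. There are $\tilde O(B)$ cells in total. ∎

We use the following limited-independence Chernoff bound [21]. A sum of $\Theta(\log N)$-wise independent variables in $[0,1]$ with mean $\mu$ is $O(\mu+\log N)$ with high probability.

**Theorem 5.5.** *Suppose that the unbiased version is given $\Delta\in[1,N]$ and $B\ge\max(1,\Phi(\Delta))$. Then*

$$\mathrm{Var}(\hat D_i)\le\Delta^2+\varepsilon^2d_i^2,$$

*and the expected peak memory is $\tilde O(B/\varepsilon^2)$. With exact counters of $O(\log N)$ bits, $\mathrm{Var}(D_i)\le\Delta^2$ and the expected peak memory is $\tilde O(B)$.*

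*Proof.* By (1), $\sum_{j\in J_b}\varphi_j(\Gamma/2^b)$ has mean at most $\Phi(\Gamma)=O(B\log^2N)$. It is therefore at most $B'$ with high probability. By Lemma 5.3, the following event $\mathcal G$ has high probability: all counters are accurate, and $d_i-|R_b|<\Gamma/2^b$ for every $b$ with $i\in J_b$. This event does not depend on $\psi$. Write $\|X\|=(\mathbb E[X^2\mathbf 1_{\mathcal G}])^{1/2}$.

*Error of (2).* If $\lambda=0$, then $D_i=d_i$. Otherwise the $b$-th summand has norm at most $4^b\cdot2^{-b}\cdot2\Gamma/2^b=2\Gamma$. Hence, for large $C$,

$$\|D_i-d_i\|\le(2\lambda+1)\Gamma\le\Delta/8.$$

*Sampling error.* Put $M=\max(\Gamma,2d_i)$. On $\mathcal G$ we have $1/\rho_b'-1\le M/(\beta2^{b-1})$. The sets $R_b$ and $R_{b-1}$ are nested, so their common elements cancel in (3). For $i\in J_b$, the variance over $\psi$ of the $b$-th difference is thus at most

$$\frac{2\Gamma}{2^b}\cdot\frac{M}{\beta2^{b-1}}\le\frac{4M^2}{\beta4^b}.$$

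Including the weight $4^b\mathbf 1[i\in J_b]$, its error has norm at most $2M/\sqrt\beta$. The error of the first term has norm at most $M/\sqrt\beta$. So $\|\hat D_i-D_i\|\le(2\lambda+1)M/\sqrt\beta\le\varepsilon M/8$.

Both estimators are bounded by a fixed polynomial in $N$. The complement of $\mathcal G$ therefore adds at most $1/4$ to the root mean squared error. The total is at most $(\Delta+\varepsilon d_i)/2$ for $\hat D_i$ and $\Delta/2$ for $D_i$. The variance bounds follow.

*Memory.* The tables have $\tilde O(B)$ cells. Each source that occurs has $\varphi_j(\Gamma)\ge4^{-\lambda}$, so the expected size of the dictionary is at most $\Phi(\Gamma)$. With high probability, every sample ever held for source $j$ at level $b$ has size

$$O\big(\log N+\beta2^b\min(1,d_j/\Gamma)\big)=O\big(\beta(1+4^b\varphi_j(\Gamma))\big).$$

Here we used $x\le1+x^2$ and (1). Charge the first term to the cell. The second term is paid only if $j\in J_b$, which has probability $4^{-b}$. Its expected total is $O(\beta\Phi(\Gamma))$ per table or dictionary. The samples never exceed $\tilde O(N)$ bits, so the failure event contributes a negligible amount. ∎

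### 5.3 Lower Bound

An algorithm makes $p$ passes and keeps $S$ bits between arrivals. It may use an arbitrarily long read-only random string for free.

Let $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$ be the squared Hellinger distance. It is jointly convex and does not increase under processing. If a test distinguishes $P$ from $Q$ with error at most $1/3$ under each, then $H^2(P,Q)\ge1/18$. We need two more facts.

First, if a random variable $\theta$ takes each of the values 0 and 1 with probability at least $\pi$, then

$$\mathbb I(Z;\theta)\ge\pi H^2(P_{Z|\theta=0},P_{Z|\theta=1}).\tag{6}$$

To see this, write the mutual information as an average divergence from $P_Z$. Then use $\mathrm{KL}\ge2H^2$ and the triangle inequality for $H$.

Second, for every function $G$ with values in $[0,1]$,

$$\mathbb E_PG\le2\,\mathbb E_QG+4H^2(P,Q).\tag{7}$$

This follows from $x\le2y+2(\sqrt x-\sqrt y)^2$.

**Lemma 5.6.** *Let $P$ and $Q$ be laws of sequences of length $r$ over a finite set, generated by kernels $P_s$ and $Q_s$ defined for all histories. Let $\kappa_s=H^2(P_s,Q_s)$ at the current history, and let $\gamma=\mathbb E_P\min(1,\sum_s\kappa_s)$. Then*

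$$\gamma/10\le H^2(P,Q)\le12\gamma.$$

*Proof.* Work under $P$. Let $\Lambda_s$ be the square root of the likelihood ratio $Q/P$ of the first $s$ symbols. Then

$$\mathbb E[\Lambda_s\mid\text{past}]=\Lambda_{s-1}(1-\kappa_s),\qquad\mathbb E[\Lambda_s^2\mid\text{past}]\le\Lambda_{s-1}^2,$$

and $\mathbb E\Lambda_r=1-H^2$, where $H^2=H^2(P,Q)$. Every stopping time $\sigma\le r$ therefore satisfies

$$\eta_\sigma:=1-\mathbb E\Lambda_\sigma=\mathbb E\sum_{s\le\sigma}\Lambda_{s-1}\kappa_s\le H^2,\qquad\mathbb E(\Lambda_\sigma-1)^2\le2\eta_\sigma.$$

For the first inequality, stop when $\Lambda_s\le1/2$, or at $r$. Then $\mathbb E\sum_{s\le\sigma}\kappa_s\le2H^2$ and $\Pr[\sigma<r]\le8H^2$. So $\gamma\le10H^2$.

For the second, stop at the first $s$ with $\Lambda_s\ge2$ or $\kappa_1+\dots+\kappa_{s+1}>1$, or at $r$. This is a stopping time, because the first $s$ symbols determine $\kappa_{s+1}$. Now $\eta_\sigma\le2\gamma$ and $\Pr[\sigma<r]\le4\gamma+\gamma$. By Cauchy–Schwarz,

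$$1-H^2\ge\mathbb E\Lambda_\sigma-\mathbb E[\Lambda_\sigma\mathbf 1_{\sigma<r}]\ge1-2\gamma-5\gamma-\sqrt{4\gamma\cdot5\gamma}\ge1-12\gamma.\qquad∎$$

**The hard streams.** Fix an integer $t\ge2$. Give each source $u$ in some set an integer $1\le m_u\le t$. Independently for each $u$:

1. Draw a uniform label $a_u\in\mathbb Z_t$ and a uniform type $\theta_u\in\{0,1,2\}$.
2. Create $0$, $m_u-1$ or $m_u$ *candidates* for types 0, 1 and 2 respectively, at independent uniform times in $[0,1)$.
3. Keep each candidate according to a fair coin. A kept candidate is an arrival of $(u,a_u)$.

Arrivals are presented in order of time. Call this the *background*.

Fix disjoint intervals $I_1,\dots,I_t$ of lengths $0<\tau_s\le1/t$. Let $P_u$ be the law of the algorithm's random string and final state on the background conditioned on $\theta_u=0$. Let $Q_u$ be the same law after adding, for each $s$, the pair $(u,a_u+s)$ at an independent uniform time in $I_s$. Thus $u$ has no label under $P_u$ and all $t$ labels under $Q_u$. Every other source has at most one.

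**Lemma 5.7.**

$$\sum_um_uH^2(P_u,Q_u)\le6000\,pS\sum_{s=1}^t\frac1{\tau_s}.$$

*Proof.* By convexity, we may fix the algorithm's random string. In Steps 1–3 we also fix one interval $I$, of length $\tau$.

**Step 1: a local measure of sensitivity.** Let $Z$ list the states on entry to $I$ and on exit from $I$ in all passes. It has at most $2pS$ bits. Let $Y$ list the candidates in $I$ with their sources, labels and times, but without their coins. Split it into $Y^u$, the candidates of $u$, and the rest $Y^{-u}$.

A *view* $v$ consists of the entry and exit states of some initial passes, followed by the entry state of the next pass. Let $y$ be a list of candidates. Let $z$ be one extra timed arrival, or $\bot$ for none. Define a distribution $K(v,y,z)$ as follows:

- Take a uniformly random sublist of $y$ and add $z$.
- Condition on this input taking each earlier entry state in $v$ to the corresponding exit state.
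- Output the exit state of the next pass.

If the conditioning is impossible, output a fixed state. With $v_1,\dots,v_p$ the successive views in $Z$, put

$$G(Z,y,z)=\min\Big\{1,\ \sum_{r=1}^pH^2\big(K(v_r,y,\bot),K(v_r,y,z)\big)\Big\}.$$

This is a fixed function of its arguments. It depends on the stream outside $I$ only through $Z$.

Consider three events in the background:

- $E_u^0$: $\theta_u=0$.
- $E_u^1$: $\theta_u=1$, and $u$ has no candidate in $I$.
- $E_u^2$: $\theta_u=2$, and $u$ has exactly one candidate in $I$.

Since $(1-\tau)^{m_u-1}\ge(1-1/t)^{t-1}\ge1/3$, their probabilities are at least $1/9$, $1/9$ and $m_u\tau/9$. Let $T$ be an independent uniform time in $I$. For $c\in\{0,1\}$ define

$$g_u^c=\mathbb E\big[G(Z,Y^{-u},(u,a_u,T))\ \big|\ E_u^c\big].$$

Here $g_u^1$ measures sensitivity to one more copy of a background pair, and $g_u^0$ measures sensitivity to a fresh pair.

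**Step 2: repeats have little effect.** Fix everything except the coins of the candidates in $I$. Each entry state is now a function of earlier exit states.

For each $u$ such that $E_u^2$ holds, let $z_u$ be its candidate in $I$ and let $\xi_u$ be the coin of that candidate, equal to 1 if it is kept. These coins are independent, and the sequence $O$ of exit states has $pS$ bits. Hence $\sum_u\mathbb I(O;\xi_u)\le pS$.

Given $\xi_u=0$, the sequence $O$ has kernels $K(v,Y^{-u},\bot)$. Given $\xi_u=1$, it has kernels $K(v,Y^{-u},z_u)$. By (6) and Lemma 5.6,

$$\sum_{u:\ E_u^2}\mathbb E\big[G(Z,Y^{-u},z_u)\mid\xi_u=0\big]\le20pS.$$

Now average over what was fixed. Given $E_u^2$ and $\xi_u=0$, source $u$ has $m_u-1$ uniform candidates outside $I$, and a discarded candidate at an independent uniform time in $I$. So $(Z,Y^{-u},z_u)$ has exactly the law that defines $g_u^1$. It follows that $\sum_u\Pr[E_u^2]\,g_u^1\le20pS$, and hence

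$$\sum_um_ug_u^1\le180pS/\tau.\tag{8}$$

**Step 3: fresh pairs look like repeats.** Given $Y$, the pairs $(\theta_u,a_u)$ are independent across sources. Therefore

$$\sum_u\mathbb I(Z;\theta_u\mid a_u,Y)\le\sum_u\mathbb I(Z;\theta_u,a_u\mid Y)\le2pS.$$

Let $\delta_u$ be the squared Hellinger distance between the laws of $(Z,Y^{-u},a_u)$ given $E_u^0$ and given $E_u^1$.

Conditionally on $Y^u=\emptyset$, the type $\theta_u$ is independent of $(a_u,Y^{-u})$. Its values 0 and 1 correspond to $E_u^0$ and $E_u^1$, and each has conditional probability at least $1/(9\Pr[Y^u=\emptyset])$. Apply (6) for each value of $(a_u,Y^{-u})$ and average. This gives $\mathbb I(Z;\theta_u\mid a_u,Y)\ge\delta_u/9$, so $\sum_u\delta_u\le18pS$.

By (7), $g_u^0\le2g_u^1+4\delta_u$. Using (8) and $m_u\le1/\tau$, we obtain

$$\sum_um_ug_u^0\le432pS/\tau.\tag{9}$$

**Step 4: adding up the intervals.** Fix $u$ and condition on $\theta_u=0$. Fix all labels, types and times, including the added arrivals $z_1,\dots,z_t$. Fix also the coins outside the intervals. Consider the sequence of all $pt$ exit states, in the order in which they are produced, with and without the added arrivals.

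In both experiments, the same functions of this sequence give the entry states and the final state. The event that a given history occurs is an intersection of conditions, one on the coins of each interval. Since different intervals have independent coins, the next exit from $I_s$ has law $K(v,Y_s,\bot)$ in the first experiment and $K(v,Y_s,z_s)$ in the second. Here $v$ is the current view of $I_s$, and $Y_s=Y_s^{-u}$ is its list of candidates.

Apply Lemma 5.6, pass to the final state, and average over what was fixed. Writing $g_{u,s}^0$ for the value of $g_u^0$ on $I_s$, we get

$$H^2(P_u,Q_u)\le12\sum_s\mathbb E\,G(Z_s,Y_s,z_s)=12\sum_sg_{u,s}^0.$$

The expectation is over the experiment without added arrivals. The equality holds because, in that experiment, $a_u+s$ is uniform and independent of the stream. Multiply by $m_u$, sum over $u$, and use (9). ∎

**Theorem 5.8.** *For every profile, a $p$-pass algorithm for the problem of Section 4.2 has $pS=\Omega(\Phi(\Delta)/\log\Delta)$.*

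*Proof.* Let $d\le\Delta/2$ be a power of two, and put $t=\lceil\Delta/d\rceil\le2\Delta/d$. Use the sources with $m_{u,d}\ge1$, set $m_u=\min(m_{u,d},t)$, and take $t$ intervals of length $1/t$.

Replace each arrival $(u,a)$ by $d$ consecutive pairs with destinations $(a,1),\dots,(a,d)$. Every background source then fits the profile. Source $u$ has spread zero under $P_u$ and $td\ge\Delta$ under $Q_u$. So $H^2(P_u,Q_u)\ge1/18$ for all $u$, and Lemma 5.7 gives

$$pS=\Omega\Big(\sum_u\frac{m_u}{t^2}\Big)=\Omega(\Phi_d),\qquad\text{where }\ \Phi_d=\sum_j\min\Big(\frac d\Delta,\frac{d^2m_{j,d}}{\Delta^2}\Big).\tag{10}$$

It remains to compare $\Phi(\Delta)$ with the $\Phi_d$. Let $d^*>\Delta/4$ be the largest admissible $d$. A source with $m_{j,d^*}\ge1$ contributes at least $1/16$ to $\Phi_{d^*}$ and at most one to $\Phi(\Delta)$. For any other source, the ranges $d\le\ell<2d$ cover all its nonzero terms, and

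$$\sum_{d\le\ell<2d}\min\Big(\frac1\Delta,\frac{\ell m_{j,\ell}}{\Delta^2}\Big)\le2\min\Big(\frac d\Delta,\frac{d^2m_{j,d}}{\Delta^2}\Big).$$

Hence $\Phi(\Delta)\le16\sum_d\Phi_d$. There are at most $\log_2\Delta$ values of $d$, so (10) proves the theorem. ∎

**Theorem 5.9.** *Consider $n$ sources, each with at most one destination, occurring at most $m$ times. One source may instead have $\Delta\ge4$ destinations, each occurring once. Suppose that a $p$-pass algorithm, queried afterwards about any source, distinguishes spread zero from spread $\Delta$ with probability $2/3$. Then*

$$pS=\Omega\big(n\min(m,\Delta)/\Delta^2\big).$$

*If it need only succeed in uniformly random order, the same in every pass, the bound holds with an additional factor $1/\log\Delta$.*

*Proof.* The first claim is the argument for (10) with $d=1$.

For the second, put $t=\Delta$ and $m_u=\min(m,t)$. Place the added arrivals at independent uniform times $T_1,\dots,T_t\in[0,1)$. With or without them, the stream is uniformly ordered given its multiset of arrivals.

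Let $I_s$ be the longest dyadic interval of length at most $1/t$ that contains $T_s$ and no other $T_{s'}$. These intervals are disjoint. They do not change when each point moves inside its own interval, because the parent of $I_s$ either is too long or contains some other $I_{s'}$. Given the intervals, the points are therefore independent and uniform in them, and Lemma 5.7 applies.

For each dyadic length $\delta\le1/t$ we have $\Pr[\tau_s=\delta]\le2t\delta$. Indeed, either $2\delta>1/t$, or the parent interval must contain another point. So with probability at least $99/100$, all lengths are at least $1/(400t^2)$. The expectation of $\sum_s1/\tau_s$ restricted to this event is $O(t^2\log t)$.

On the complementary event we bound $H^2$ by one. Convexity now gives

$$\Big(\frac1{18}-\frac1{100}\Big)\,n\min(m,t)\le O(pS\,t^2\log t).\qquad∎$$

## 6 CONCLUSION

In insertion-only streams, $\Phi(\Delta)$ gives the memory needed to detect Super-Spreaders for every multiplicity profile, up to polylogarithmic factors. One sketch attains it without a duplicate filter. The sketch can be made exactly unbiased, with the memory bound holding in expectation, if the target error is known.

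Persistent items and Super-Spreaders have polynomially different costs. Repeats within a time window are free, while repeats scattered through the stream are paid for linearly until sampling becomes optimal.

We have not optimized the logarithmic factors or run experiments. Our random-order lower bound covers background sources with one destination each, and the random-order complexity of general profiles remains open.
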